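# Dimension-Free Constraint Tightening for Stochastic Model Predictive Control of Quadratically Stabilizable Polytopic Systems with Noise-Dependent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop guarantees for covariance steering model predictive control of time-varying linear systems treat the parameters as independent of the noise. This excludes parameters that are scheduled on the state. We determine the cost of such dependence for polytopic systems with Gaussian noise that admit a common feedback gain and a common covariance bound with contraction rate $\rho<1$. The parameters are known over a window of $N$ steps, and each newly revealed value may depend arbitrarily on the past. With the usual tightening by $z_p=\Phi^{-1}(1-p)$ standard deviations, a constraint can then be violated with probability arbitrarily close to one. We prove that the worst-case tightening over this class lies between $z_p+b_N$ and $\sqrt{2\log(1/p)}+3b_N$, and equals $z_p+b_N+o(1)$ as $p\to0$. Here $b_N=\kappa\rho^{N-1}/(1-\rho)$, and $\kappa$ is at most the radius of the closed-loop polytope times $\sqrt{2\log N_p}$, where $N_p$ is the number of vertices. The state dimension does not appear. The upper bounds rest on an exponential inequality for the ordinary covariance recursion that holds under arbitrary scheduling. It yields a convex, recursively feasible controller that optimizes its feedback online and satisfies the chance constraints in closed loop.

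## 1 Introduction

Stochastic model predictive control (SMPC) enforces a chance constraint by keeping the predicted mean a certain number of standard deviations away from the boundary. For a linear system with Gaussian noise and a half-space constraint with risk $p$, this number is $z_p=\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. It does not depend on the size of the system.

Knaup and Tsiotras [1] extended this approach to linear time-varying (LTV) systems whose matrices lie in a polytope and are revealed over the prediction horizon. They compute a gain and a terminal covariance common to all vertices, and prove recursive feasibility and closed-loop constraint satisfaction. The latter proof uses the fact that the predicted moments evolve deterministically, so it applies to parameter sequences that do not react to the noise.

Many time-varying models do react to it. A vehicle's speed profile is revised according to its tracking error, a quasi-linear parameter-varying model is scheduled on its own state, and a linearization depends on the trajectory. The state is then not Gaussian, and the moment recursions do not give its mean or covariance. Robustness to every parameter sequence does not resolve this, because the sequence is selected after the noise has been seen.

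This paper determines how much tightening is needed in that case. Throughout, we assume a common gain and covariance bound with contraction rate $\rho<1$.

- The ordinary covariance recursion still controls the error, up to a shift of $3\kappa/(1-\rho)$ standard deviations, where $\kappa$ measures the spread of the polytope (Theorem 3). The bound is uniform in time and dimension, and the polytope need not be small.
- For a constant noise matrix, the exact Gaussian quantile is retained. This also covers nonlinear systems whose Jacobians lie everywhere in the polytope (Corollary 4).
- A convex SMPC problem with online feedback optimization, if initially feasible, remains feasible and satisfies the chance constraints for every schedule revealed over the horizon (Theorems 6 and 7).
- With a window of $N$ steps, the worst-case shift is $\kappa\rho^{N-1}/(1-\rho)$ in the small-risk limit (Theorem 8). The lower bound uses unactuated systems of growing dimension, so it holds for all controllers.

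### 1.1 Literature Review

For linear time-invariant (LTI) systems, closed-loop guarantees are available with a fixed gain [2] and with online feedback optimization [3]. The authors of [3] point out that re-optimized gains are random, which invalidates the usual error analysis. Unknown constant parameters are treated in [4].

For nonlinear systems, Köhler and Zeilinger [5] obtain closed-loop guarantees from a second-moment bound in a contraction metric. They allow state-dependent metrics and noise with only finite variance, which we do not. Liu, Jafarpour and Chen [6] obtain sub-Gaussian bounds for contracting systems. Both works bound the norm of the error, so the tightening of a single half-space grows with the dimension. Table 1 compares these results.

**Table 1.** Tightening of one half-space for state dimension $n_x$, with isotropic noise and a fixed contraction rate.

| Work | Dynamics | Tightening |
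|---|---|---|
| [2], [3] | LTI | $z_p$ |
| [1] | LTV, independent of the noise | $z_p$ |
| [5] | Nonlinear | order $\sqrt{n_x/p}$ |
| [6] | Nonlinear | order $\sqrt{n_x+\log(1/p)}$ |
| Corollary 4 | Polytopic, any schedule, constant noise matrix | $z_p+3\kappa/(1-\rho)$ |

The underlying problem is to bound a Gaussian supremum over long matrix products. Maurer's chain rule [7] handles one product step using the width that we call $\omega$, but iterating it loses a constant factor per step. Our proof combines three known ideas:

- Maurey's random sampling [8], which is applied layer by layer in [9];
- the PAC-Bayesian change of measure [10];
- a separate temperature for each level, as in [11], [12].

The new step is to sample the adjoint trajectory without bias, so that the covariance recursion absorbs the sampling error.

## 2 Problem Formulation

Consider the system

$$
x_{k+1}=A_kx_k+B_ku_k+D_kw_k+r_k, \tag{1}
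$$

where $x_0\in\mathbb R^{n_x}$ is given and

$$
S_k=[A_k\ B_k\ D_k\ r_k]\in\operatorname{co}\{S^1,\dots,S^{N_p}\},\qquad S^\ell=[A^\ell\ B^\ell\ D^\ell\ r^\ell].
$$

Let $\mathcal F_k$ be the information at time $k$, with $\mathcal F_k=\mathcal F_0$ for $k<0$. The disturbance $w_k\sim\mathcal N(0,I)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Past disturbances are available to the controller. They can be recovered from the states if $D_k$ has full column rank.

A schedule $(S_k)$ is **$N$-admissible** if $S_k,\dots,S_{k+N-1}$ are $\mathcal F_k$-measurable for every $k$. The controller knows these values at time $k$, but it does not know the rule that generates them. The case $N=1$ includes $S_k=S(x_k)$.

We require, for finitely many $i$, all $k\ge0$ and every $N$-admissible schedule,

$$
\Pr(\alpha_{x,i}^\top x_k+\alpha_{u,i}^\top u_k\le\beta_i)\ge1-p_i,\qquad p_i\in(0,1/2]. \tag{2}
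$$

**Assumption 1.** There are $L$, $\Sigma_f\succ0$ and $\rho\in(0,1)$ such that the matrices $F^\ell=A^\ell+B^\ell L$ satisfy, for all $\ell$,

$$
F^\ell\Sigma_fF^{\ell\top}+D^\ell D^{\ell\top}\preceq\Sigma_f, \tag{3a}
$$

$$
F^\ell\Sigma_fF^{\ell\top}\preceq\rho^2\Sigma_f. \tag{3b}
$$

Condition (3a) is the terminal covariance condition of [1]. It implies (3b) for some $\rho<1$ when every $D^\ell D^{\ell\top}\succ0$. By the Schur complement, both conditions extend to the whole polytope.

Let $\hat F^\ell=\Sigma_f^{-1/2}F^\ell\Sigma_f^{1/2}$ and $g\sim\mathcal N(0,I)$. Define the spectral-norm radius and the Gaussian width of the polytope by

$$
\eta=\min_{\bar F}\max_\ell\|\hat F^\ell-\bar F\|,\qquad
\omega=\max_{\|\tau\|=1}\mathbb E\max_\ell\tau^\top\hat F^\ell g.
$$

Its **spread** $\kappa$ and the associated shift $b$ are

$$
\kappa=\min\{\eta\sqrt{2\log N_p},\ C_0\omega\},\qquad b=\frac{\kappa}{1-\rho}, \tag{4}
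$$

where $C_0$ is a universal constant fixed in Lemma 2. Any upper bound may be used in place of $\kappa$, in particular the explicit first term. Scaling $\Sigma_f$ changes neither (3b) nor $\kappa$.

Write $\|\xi\|_{\Sigma_f}^2=\xi^\top\Sigma_f\xi$, $\alpha_i=\alpha_{x,i}+L^\top\alpha_{u,i}$ and $\bar\sigma_i=\|\alpha_i\|_{\Sigma_f}$. A closed convex set $\mathcal X_f^\mu$ is a **terminal set for the tightenings $\delta_i$** if each $\mu\in\mathcal X_f^\mu$ admits a $v$ such that, for all $i$ and $\ell$,

$$
\alpha_{x,i}^\top\mu+\alpha_{u,i}^\top v+\delta_i\le\beta_i,\qquad
A^\ell\mu+B^\ell v+r^\ell\in\mathcal X_f^\mu. \tag{5}
$$

The choice in [1] is $\delta_i=z_{p_i}\bar\sigma_i$.

We use disturbance feedback [13] with a memory $m\in\{1,\dots,N\}$:

$$
\begin{aligned}
u_t&=v_t+\sum_{0\le j<t}K_{t,j}w_j, & x_t&=\mu_t+\sum_{0\le j<t}G_{t,j}w_j,\\
\mu_{t+1}&=A_t\mu_t+B_tv_t+r_t, & \mu_0&=x_0,\\
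G_{t+1,j}&=A_tG_{t,j}+B_tK_{t,j}, & G_{j+1,j}&=D_j,\\
K_{t,j}&=LG_{t,j}\quad\text{if }t-j\ge m.
\end{aligned} \tag{6}
$$

Define

$$
\Sigma_t^a=\sum_{0\le j\le t-a}G_{t,j}G_{t,j}^\top,\qquad
\sigma_{i,t}^2=\sum_{0\le j<t}\|G_{t,j}^\top\alpha_{x,i}+K_{t,j}^\top\alpha_{u,i}\|^2 .
$$

For deterministic parameters and gains, $\Sigma_t^a$ would be the covariance due to disturbances of age at least $a$. Here it is a random matrix.

At time $k$, the decision variables are $v_t$ and the gains $K_{t,j}$ with $t-j<m$, for $t=k,\dots,k+N-1$. Variables of earlier stages keep their applied values. Given $Q_t\succeq0$, $R_t\succ0$ and targets $x_{g_t}$, the SMPC problem is

$$
\min\ \sum_{t=k}^{k+N-1}\mathbb E\big[\|x_t-x_{g_t}\|_{Q_t}^2+\|u_t\|_{R_t}^2\,\big|\,\mathcal F_k\big] \tag{7a}
$$

subject to (6) and, for these $t$ and all $i$,

$$
\alpha_{x,i}^\top\mu_t+\alpha_{u,i}^\top v_t+h_i(\sigma_{i,t})\le\beta_i, \tag{7b}
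$$

$$
\Sigma_t^m\preceq\rho^{2(m-1)}\Sigma_f, \tag{7c}
$$

$$
\mu_{k+N}\in\mathcal X_f^\mu,\qquad
\Sigma_{k+N}^a\preceq\rho^{2(a-1)}\Sigma_f,\quad a=1,\dots,m, \tag{7d}
$$

$$
K_{t,j}=K^*_{t,j|k-1}\quad\text{if }k\ge1,\ t-j<m\text{ and }k_c(t,j)<k. \tag{7e}
$$

Here $K^*_{t,j|k-1}$ is the previous solution, and $k_c(t,j)$ is the time at which a gain is committed. The first input of the solution is applied. As in [2], the measured state enters through the cost. The functions $h_i$ and $k_c$ are designed in Section 4.

## 3 Covariance Propagation under Arbitrary Scheduling

We first show that one step of the adjoint system can be replaced by an unbiased random step that carries little information about the parameter. We write $\mathrm{KL}$ for relative entropy.

**Lemma 2.** *Let $\Sigma_f=I$. For each $\tau\in\mathbb R^{n_x}$ and $\nu>0$, there is a finitely supported probability measure $\mathsf Q_{\nu,\tau}$ with the following property. For each $F\in\operatorname{co}\{F^\ell\}$, there is a probability measure $\mathsf P_{\nu,\tau,F}$ with mean $F^\top\tau$ such that*

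$$
\int\|\tau'-F^\top\tau\|^2\,\mathsf P_{\nu,\tau,F}(d\tau')\le\nu\|\tau\|^2,\qquad
\mathrm{KL}(\mathsf P_{\nu,\tau,F}\|\mathsf Q_{\nu,\tau})\le\frac{\kappa^2}{2\nu}.
$$

**Proof.** If $\tau=0$ or all $F^\ell$ coincide, use point masses. Otherwise, by scaling, let $\|\tau\|=1$. We give one construction for each term in (4).

*First term.* Let $\bar F$ attain $\eta$. Put $y_\ell=(F^\ell-\bar F)^\top\tau$ and write $F=\sum_\ell\pi_\ell F^\ell$ as a convex combination. Choose an integer $n\ge\eta^2/\nu$ and set $\theta=\eta^2/(n\nu)$.

Draw the label $\ell$ with probability $\theta\pi_\ell$ and set $Z=y_\ell/\theta$. With the remaining probability, draw the label $0$ and set $Z=0$. Then $\mathbb EZ=(F-\bar F)^\top\tau$ and $\mathbb E\|Z\|^2\le n\nu$.

Let $\mathsf P$ be the law of $\bar F^\top\tau$ plus the average of $n$ independent copies of $Z$. It has the required mean and variance. Define $\mathsf Q$ in the same way with $\pi_\ell=1/N_p$. Applying a function to the labels cannot increase relative entropy, so

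$$
\mathrm{KL}(\mathsf P\|\mathsf Q)\le n\theta\sum_\ell\pi_\ell\log(N_p\pi_\ell)\le\frac{\eta^2\log N_p}{\nu}.
$$

*Second term.* We use Talagrand's convex hull theorem [14, Section 2.1]. For a universal $C$, every finite $T\subset\mathbb R^{n_x}$ containing $0$ lies in the convex hull of $0$ and finitely many points $y_1,y_2,\dots$ with

$$
\|y_i\|\sqrt{\log(i+1)}\le C\,\mathbb E\max_{y\in T}y^\top g .
$$

Take $\bar F=F^1$ and $T=\{(F^\ell-F^1)^\top\tau\}_\ell$. The right-hand side is then at most $c=C\omega$. Write $(F-F^1)^\top\tau=\sum_i\pi_iy_i$ with $\pi_i\ge0$ and $\sum_i\pi_i\le1$.

Choose an integer $n\ge2c^2/\nu$, and set $\theta=c^2/(n\nu)\le1/2$ and $\theta_i=\theta/\log(i+1)$. Draw the label $i$ with probability $\theta_i\pi_i$ and set $Z=y_i/\theta_i$. Otherwise, draw the label $0$ and set $Z=0$. Again $Z$ is unbiased and $\mathbb E\|Z\|^2\le n\nu$.

Define $\mathsf P$ as before, and define $\mathsf Q$ using $\pi_i=(i+1)^{-2}$. Under $\mathsf Q$, the label $0$ has probability at least $1-\theta$. Each label therefore contributes relative entropy at most

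$$
\sum_i2\theta_i\pi_i\log(i+1)+\log\frac1{1-\theta}\le4\theta .
$$

The total is at most $4c^2/\nu$, which proves the claim with $C_0=\sqrt8\,C$. $\square$

We can now state the main inequality. For $s\ge0$, let

$$
\psi(s)=\min\Big\{3bs,\ \inf_{0<\epsilon<1}\Big(\frac{bs}{1-\epsilon}+\frac{b^2}{8\epsilon^2}\Big)\Big\}. \tag{8}
$$

**Theorem 3.** *Suppose (3b) holds. Let $(\mathcal G_k)$ be a filtration, let $W_k\succeq0$ be $\mathcal G_k$-measurable, and let $d_k$ be $\mathcal G_{k+1}$-measurable, with*

$$
\mathbb E\big[\exp(\xi^\top d_k-\tfrac12\xi^\top W_k\xi)\,\big|\,\mathcal G_k\big]\le1\quad\text{for all }\xi. \tag{9}
$$

*Let $F_k$ be any random matrices in $\operatorname{co}\{F^\ell\}$, not necessarily adapted. Starting from $e_0=0$ and $\Sigma_0=0$, define*

$$
e_{k+1}=F_ke_k+d_k,\qquad \Sigma_{k+1}=F_k\Sigma_kF_k^\top+W_k .
$$

*If $\Sigma_k\preceq\Sigma_f$ almost surely for all $k$, then, for all $k$ and $\xi$,*

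$$
\mathbb E\exp\big(\xi^\top e_k-\tfrac12\xi^\top\Sigma_k\xi\big)\le\exp\psi(\|\xi\|_{\Sigma_f})\le\exp(3b\|\xi\|_{\Sigma_f}). \tag{10}
$$

**Proof.** Change coordinates so that $\Sigma_f=I$, and hence $\|F_k\|\le\rho$. We may assume $\xi\ne0$ and $\kappa>0$, since the case $\kappa=0$ follows by taking a limit of upper bounds. Fix $k$ and $\epsilon\in(0,1)$, and put

$$
\gamma=\rho+\epsilon(1-\rho),\qquad c=\frac{\kappa}{\gamma^2-\rho^2},\qquad \lambda_0=\|\xi\|,\qquad\tau_0=\xi/\lambda_0 .
$$

For $j\ge0$, set

$$
\lambda_{j+1}=\max\{\lambda_0,c\gamma^{-j}\},\qquad
\nu_j=\frac{\kappa}{\lambda_{j+1}\gamma^j}.
$$

Then $\lambda_j$ is nondecreasing and $\nu_j\le\gamma^2-\rho^2$. We index backwards in time by writing $F_{(j)}=F_{k-1-j}$, and likewise $d_{(j)}$ and $W_{(j)}$.

*Step 1: a comparison variable.* Let $U_k\equiv0$. For $j=k-1,\dots,0$, define

$$
\begin{aligned}
H_j(\tau)&=\frac1{\lambda_{j+1}}\log\int e^{\lambda_{j+1}U_{j+1}(\tau')}\,\mathsf Q_{\nu_j,\tau}(d\tau'),\\
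U_j(\tau)&=\tau^\top d_{(j)}-\tfrac{\lambda_j}{2}\tau^\top W_{(j)}\tau+H_j(\tau).
\end{aligned}
$$

These definitions do not involve the matrices $F_{(j)}$. Only finitely many deterministic vectors enter $U_0(\tau_0)$.

By induction, $H_j(\tau)$ is $\mathcal G_{k-1-j}$-measurable. Conditioning on this field and using (9), and then applying Jensen's inequality, gives

$$
\mathbb Ee^{\lambda_jU_j(\tau)}\le\mathbb Ee^{\lambda_jH_j(\tau)}
\le\Big(\int\mathbb Ee^{\lambda_{j+1}U_{j+1}(\tau')}\,\mathsf Q_{\nu_j,\tau}(d\tau')\Big)^{\lambda_j/\lambda_{j+1}} .
$$

Backward induction yields

$$
\mathbb Ee^{\lambda_0U_0(\tau_0)}\le1. \tag{11}
$$

*Step 2: a pathwise comparison.* Fix an outcome, so that all $F_{(j)}$, $d_{(j)}$ and $W_{(j)}$ are fixed. Generate an auxiliary Markov chain $\tau_{j+1}\sim\mathsf P_{\nu_j,\tau_j,F_{(j)}}$, and denote its expectation by $\mathsf E$. By Lemma 2,

$$
\mathsf E\tau_{j+1}=F_{(j)}^\top\mathsf E\tau_j,\qquad
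\mathsf E\|\tau_{j+1}\|^2\le(\rho^2+\nu_j)\,\mathsf E\|\tau_j\|^2 .
$$

It follows that $\sum_{j<k}\mathsf E\tau_j^\top d_{(j)}=\tau_0^\top e_k$ and $\mathsf E\|\tau_j\|^2\le\gamma^{2j}$.

The inequality $\log\int e^f\,d\mathsf Q\ge\int f\,d\mathsf P-\mathrm{KL}(\mathsf P\|\mathsf Q)$ gives

$$
\mathsf EH_j(\tau_j)\ge\mathsf EU_{j+1}(\tau_{j+1})-\frac{\kappa^2}{2\nu_j\lambda_{j+1}}
=\mathsf EU_{j+1}(\tau_{j+1})-\frac{\kappa\gamma^j}{2}.
$$

Summing over $j$, we obtain

$$
U_0(\tau_0)\ge\tau_0^\top e_k-\frac12\sum_{j<k}\lambda_j\mathsf E[\tau_j^\top W_{(j)}\tau_j]-\frac{\kappa}{2(1-\gamma)}. \tag{12}
$$

*Step 3: the covariance recursion.* Put

$$
s_j=\mathsf E[\tau_j^\top\Sigma_{k-j}\tau_j],\qquad
a_j=\mathsf E[\tau_j^\top F_{(j)}\Sigma_{k-j-1}F_{(j)}^\top\tau_j].
$$

Then $\mathsf E[\tau_j^\top W_{(j)}\tau_j]=s_j-a_j$ and $s_k=0$. Each step of the chain is unbiased and $\Sigma_{k-j-1}\preceq I$, so

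$$
a_j\le\rho^2\gamma^{2j},\qquad s_{j+1}\le a_j+\nu_j\gamma^{2j}.
$$

Therefore,

$$
\begin{aligned}
\sum_{j<k}\lambda_j(s_j-a_j)
&=\lambda_0s_0+\sum_{j<k}(\lambda_{j+1}s_{j+1}-\lambda_ja_j)\\
&\le\lambda_0s_0+\frac{\kappa}{1-\gamma}+\rho^2\sum_{j<k}(\lambda_{j+1}-\lambda_j)\gamma^{2j}.
\end{aligned} \tag{13}
$$

Whenever $\lambda_{j+1}>\lambda_j$, we have $\gamma^j=c/\lambda_{j+1}$. The last sum is thus at most

$$
\int_{\lambda_0}^\infty\min\{1,c^2/x^2\}\,dx\le\min\{2c,\ c^2/\lambda_0\}.
$$

Moreover, $\rho c\le b/(2\epsilon)$ and $\kappa/(1-\gamma)=b/(1-\epsilon)$. Substituting (13) into (12) and multiplying by $\lambda_0$ gives

$$
\xi^\top e_k-\tfrac12\xi^\top\Sigma_k\xi\le\lambda_0U_0(\tau_0)+\frac{b\lambda_0}{1-\epsilon}
+\min\Big\{\frac{b\lambda_0}{2\epsilon},\frac{b^2}{8\epsilon^2}\Big\}.
$$

Exponentiate and use (11). The first term of the minimum, with $\epsilon=1/2$, gives $3b\lambda_0$. The second gives the other bound in (8). $\square$

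For a constant noise matrix, the Gaussian quantile itself can be kept.

**Corollary 4.** *Suppose Assumption 1 holds with $D^\ell=D$ for all $\ell$. Let $e_{k+1}=F_ke_k+Dw_k$ and $e_0=0$, where the $F_k\in\operatorname{co}\{F^\ell\}$ depend arbitrarily on the noise. Then, for all $k$, $\alpha$ and $p\in(0,1/2]$,*

$$
\Pr\big(\alpha^\top e_k>(z_p+3b)\|\alpha\|_{\Sigma_f}\big)\le p. \tag{14}
$$

*In particular, let $x_{k+1}=f(x_k,u_k)+Dw_k$, where $f$ is $C^1$ with Jacobian everywhere in $\operatorname{co}\{[A^\ell\ B^\ell]\}$. Let $\mu_0=x_0$, $\mu_{k+1}=f(\mu_k,v_k)$ and $u_k=v_k+L(x_k-\mu_k)$. Then (14) holds for $e_k=x_k-\mu_k$, however $v_k$ depends on the noise.*

**Proof.** Normalize $\|\alpha\|_{\Sigma_f}=1$. Let $Y$ be the maximum of $\alpha^\top e_k$ over all vertex sequences. Since $e_k$ is affine in each $F_j$, every schedule satisfies $\alpha^\top e_k\le Y$.

By (3a), each vertex sequence gives a linear function of $(w_0,\dots,w_{k-1})$ of norm at most one. Hence $Y$ is convex and 1-Lipschitz. Apply Theorem 3 to the maximizing sequence with $\xi=\lambda\alpha$. Jensen's inequality gives $\lambda\mathbb EY-\lambda^2/2\le3b\lambda$ for all $\lambda>0$, so $\mathbb EY\le3b$.

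The median of a convex function of a Gaussian vector does not exceed its mean [15]. A 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than $s\ge0$ with probability at most $1-\Phi(s)$ [16]. These two facts prove (14).

For the nonlinear system, integrate the Jacobian along the segment from $(\mu_k,v_k)$ to $(x_k,u_k)$. This gives the stated recursion for $e_k$. $\square$

**Remark 5.** There is an elementary alternative for constant $D$. Subtract the Gaussian response of a fixed $\bar F\in\operatorname{co}\{\hat F^\ell\}$ and bound the remainder in norm. This gives

$$
\mathbb EY\le\frac{\mathbb E\max_\ell\|(\hat F^\ell-\bar F)g\|}{1-\rho}.
$$

The estimate can be better than $3b$ for low-rank parameter variations. However, its numerator can be of order $\eta\sqrt{n_x}$ even for two vertices, whereas $\kappa\le1.18\,\eta$ in that case.

## 4 Terminal Constraint Design

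We give two designs for Problem (7).

**Design I.** The gains on $w_j$ are committed before $w_j$ occurs, that is, $k_c(t,j)=j$. For chosen constants $\lambda_i>0$,

$$
h_i(\sigma)=\frac{\lambda_i\sigma^2}{2}+\frac{\log(1/p_i)+\psi(\lambda_i\rho^{m-1}\bar\sigma_i)}{\lambda_i}. \tag{15}
$$

**Design II.** All gains of stage $t$ are committed at $k_c(t,j)=t-m+1$. For chosen $q_i\in(0,p_i)$,

$$
h_i(\sigma)=z_{p_i-q_i}\,\sigma+\rho^{m-1}\bar\sigma_i\big(3b+\sqrt{2\log(1/q_i)}\big). \tag{16}
$$

Design I commits later. Design II, with $q_i=p_i\rho^m$, approaches the Gaussian tightening $z_{p_i}\sigma$ exponentially fast as $m$ grows. In both designs, $t-m+1\le k_c(t,j)\le j$. Every gain in (7e) therefore belongs to the previous horizon.

**Theorem 6.** *Suppose Assumption 1 holds. Use either design, and let $\mathcal X_f^\mu$ be a terminal set for the tightenings $h_i(\bar\sigma_i)$. Then Problem (7) is convex, with size bounded independently of $k$. If it is feasible at $k=0$, it is feasible at all times for every $N$-admissible schedule. It is feasible at $k=0$ whenever $x_0\in\mathcal X_f^\mu$.*

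**Proof.** The quantities $\mu_t$, $G_{t,j}$ and $K_{t,j}$ are affine in the decision variables. Each $h_i$ is convex and nondecreasing, and the covariance constraints are linear matrix inequalities by the Schur complement. Disturbances with $j\le k-m$ enter only through $\sum_{j\le k-m}G_{k,j}w_j$ and $\Sigma_k^m$, which bounds the size. Since $R_t\succ0$, the cost is strictly convex and coercive in the uncommitted variables. A feasible problem thus has a unique solution, which depends measurably on the data.

Suppose the problem is feasible at time $k$, and put $T=k+N$. Keep all variables of its solution. At stage $T$, append $K_{T,j}=LG_{T,j}$ and a $v_T$ given by (5).

Constraint (7e) and the constraints of earlier stages hold because nothing in them has changed. By (7d), $\sigma_{i,T}\le\bar\sigma_i$, so (7b) holds at stage $T$. Constraint (7c) at stage $T$ is part of (7d).

It remains to check the new terminal constraints. By (5), $\mu_{T+1}\in\mathcal X_f^\mu$ for every $S_T$. With $F_T=A_T+B_TL$, Assumption 1 gives

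$$
\begin{aligned}
\Sigma_{T+1}^1&=F_T\Sigma_T^1F_T^\top+D_TD_T^\top\preceq\Sigma_f,\\
\Sigma_{T+1}^a&=F_T\Sigma_T^{a-1}F_T^\top\preceq\rho^{2(a-1)}\Sigma_f,\qquad 2\le a\le m .
\end{aligned}
$$

The problem is therefore feasible at time $k+1$. If $x_0\in\mathcal X_f^\mu$, applying the same step $N$ times from $\Sigma_0^a=0$ gives a feasible point at time zero. $\square$

### 4.1 Closed-loop Chance Constraint Satisfaction

Recursive feasibility alone says nothing about the law of the state. Theorem 3 supplies that link.

**Theorem 7.** *Under the conditions of Theorem 6, suppose Problem (7) is almost surely feasible at $k=0$. Then the closed loop satisfies (2) at all times, for every $N$-admissible schedule.*

**Proof.** All symbols below denote applied values. Fix $i$ and write

$$
\alpha_{x,i}^\top(x_t-\mu_t)+\alpha_{u,i}^\top(u_t-v_t)=\alpha_i^\top e_t+\sum_{t-m<j<t}c_{t,j}^\top w_j, \tag{17}
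$$

where

$$
e_t=\sum_{j\le t-m}G_{t,j}w_j,\qquad c_{t,j}=G_{t,j}^\top\alpha_{x,i}+K_{t,j}^\top\alpha_{u,i}.
$$

Terms with $j<0$ are zero. By (7b), it suffices to show that (17) exceeds $h_i(\sigma_{i,t})$ with probability at most $p_i$.

For $t-j\le m$, the matrix $G_{t,j}$ depends only on $S_j,\dots,S_{j+m-1}$ and on gains committed by time $j$. Since $m\le N$, both $G_{t,j}$ and $c_{t,j}$ are $\mathcal F_j$-measurable. With $F_t=A_t+B_tL$,

$$
e_{t+1}=F_te_t+G_{t+1,t+1-m}\,w_{t+1-m},
$$

and $\Sigma_t^m$ follows the corresponding covariance recursion. By (7c), Theorem 3 applies with $\mathcal G_t=\mathcal F_{t+1-m}$ and with $\rho^{2(m-1)}\Sigma_f$ in place of $\Sigma_f$. For $\lambda>0$, it gives

$$
\mathbb E\exp\big(\lambda\alpha_i^\top e_t-\tfrac{\lambda^2}{2}\alpha_i^\top\Sigma_t^m\alpha_i\big)\le\exp\psi(\lambda\rho^{m-1}\bar\sigma_i). \tag{18}
$$

Note also that $e_t$ and $\Sigma_t^m$ are $\mathcal F_{t-m+1}$-measurable.

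*Design I.* Denote (17) by $X$. Successive conditioning on $\mathcal F_{t-1},\dots,\mathcal F_{t-m+1}$ removes the factors

$$
\exp\big(\lambda_ic_{t,j}^\top w_j-\tfrac12\lambda_i^2\|c_{t,j}\|^2\big),\qquad t-m<j<t.
$$

Hence $\mathbb E\exp(\lambda_iX-\lambda_i^2\sigma_{i,t}^2/2)$ equals the left-hand side of (18) at $\lambda=\lambda_i$. Markov's inequality and (15) give the claim.

*Design II.* All $c_{t,j}$ in (17) are now $\mathcal F_{t-m+1}$-measurable. Given this field, the last sum in (17) is centered Gaussian with standard deviation at most $\sigma_{i,t}$. It therefore exceeds $z_{p_i-q_i}\sigma_{i,t}$ with probability at most $p_i-q_i$.

By (18), (7c) and Chernoff's bound, $\alpha_i^\top e_t$ exceeds the second term of (16) with probability at most $q_i$. Adding the two probabilities completes the proof. $\square$

### 4.2 Optimality of the Tightening

Fix $p\in(0,1/2]$, $\kappa>0$, $\rho\in(0,1)$ and $N\ge1$. Consider all problems, of any dimension and with any number of vertices, that satisfy Assumption 1 with rate $\rho$, have spread at most $\kappa$, and have $p_i=p$.

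Call $M\ge0$ **sufficient** if the following holds for each such problem: whenever $x_0$ lies in a terminal set for the tightenings $M\bar\sigma_i$, some causal controller satisfies (2) for every $N$-admissible schedule. Let $M^*$ be the infimum of the sufficient values. For deterministic schedules, $z_p$ is sufficient by [1].

**Theorem 8.** *Let $b_N=\kappa\rho^{N-1}/(1-\rho)$.*

*(a) For all values of the parameters,*

$$
z_p+b_N\le M^*\le\sqrt{2\log(1/p)}+3b_N .
$$

*(b) As $p\to0$ with $\kappa$, $\rho$ and $N$ fixed,*

$$
M^*=z_p+b_N+o(1).
$$

*(c) If $p\le0.05$, then, with $\varphi_p=\Phi'(z_p)/p$,*

$$
M^*\le z_p+3b_N+\tfrac12\varphi_p\,\rho^{2N-2}.
$$

**Proof.** *Upper bounds.* Take $m=N$, use $K_{t,j}=LG_{t,j}$ throughout, and let $v_t$ be the least-norm input in (5). Constraints with $\bar\sigma_i=0$ then hold surely. For the others, the proof of Theorem 7 applies, because it uses only feasibility and this policy obeys both commitment rules.

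Design I with $\lambda_i=\zeta/\bar\sigma_i$ shows that

$$
\frac\zeta2+\frac{\log(1/p)+\psi(\zeta\rho^{N-1})}{\zeta}
$$

is sufficient for every $\zeta>0$. Taking $\zeta^2=2\log(1/p)$ proves the upper bound in (a). Taking $\zeta^2=2\log(1/p)+b^2/(4\epsilon^2)$ gives

$$
M^*\le\sqrt{2\log(1/p)+\frac{b^2}{4\epsilon^2}}+\frac{b_N}{1-\epsilon}. \tag{19}
$$

For fixed $\epsilon$, the square root is $z_p+o(1)$ as $p\to0$. Letting $\epsilon\to0$ afterwards proves the upper bound in (b).

For (c), normalize $\bar\sigma_i=1$ and put $y=\alpha_i^\top e_t$. Given $\mathcal F_{t-N+1}$, the probability that (17) exceeds $M$ is at most $1-\Phi(M-y)$ when $y\le M$. Since $1-\Phi$ is log-concave, this is at most

$$
p\exp\big(\varphi_p(y-M+z_p)\big).
$$

The same bound holds when $y>M$, because $pe^{\varphi_pz_p}\ge1$ for $p\le0.05$. Indeed, this quantity exceeds $1.48$ at $p=0.05$, and its logarithm has derivative $z_p\,d\varphi_p/dz_p>0$ with respect to $z_p$. Finally, (18) and (7c) give

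$$
\mathbb Ee^{\varphi_py}\le\exp\big(3b_N\varphi_p+\tfrac12\varphi_p^2\rho^{2N-2}\big).
$$

Taking expectations proves (c).

*Lower bound.* Let $n\ge1$, $0<\eta\le\rho$ and $a=\sqrt{\rho^2-\eta^2}$. Consider the system with states $\chi^1,\dots,\chi^N\in\mathbb R^n$ and $y\in\mathbb R$, all initially zero, given by

$$
\begin{aligned}
\chi^1_{k+1}&=w_k^1,\\
\chi^i_{k+1}&=\rho\chi_k^{i-1}+\sqrt{1-\rho^2}\,w_k^i,\qquad 2\le i\le N,\\
y_{k+1}&=ay_k+\eta\,\theta_k^\top\chi_k^N+\sqrt{1-\rho^2}\,w_k^0 .
\end{aligned} \tag{20}
$$

Here $B=0$, $r=0$ and $\|\theta_k\|_1\le1$, so there are $N_p=2n$ vertices. At every vertex,

$$
AA^\top=\operatorname{blkdiag}(0,\rho^2I),\qquad AA^\top+DD^\top=I .
$$

Assumption 1 holds with $\Sigma_f=I$, and the spread is at most $\eta\sqrt{2\log(2n)}$. For the constraint $y\le M$, we have $\bar\sigma=1$, and $\{0\}$ is a terminal set for the tightening $M$.

Let $\theta_k=0$ for $k<N$. For $k\ge N$, let $\theta_k$ be a vertex maximizing $\theta^\top\chi^1_{k-N+1}=\theta^\top w^1_{k-N}$. This schedule is $N$-admissible. For $k\ge N$,

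$$
V_k:=\theta_k^\top\chi_k^N=\rho^{N-1}\|w^1_{k-N}\|_\infty+\sqrt{1-\rho^2}\sum_{i=2}^N\rho^{N-i}\theta_k^\top w^i_{k-N+i-1}.
$$

Different $V_k$ use disjoint noise components, so they are independent. Each has the law of

$$
\rho^{N-1}\|g\|_\infty+\sqrt{1-\rho^{2N-2}}\,g',
$$

where $g\in\mathbb R^n$ and $g'\in\mathbb R$ are independent standard Gaussians. This function is 1-Lipschitz, so $\operatorname{Var}V_k\le1$. Its mean is $\rho^{N-1}c_n$, where $c_n=\mathbb E\|g\|_\infty$.

Write $y_k=Y_k+Z_k$, where $Y_k=\eta\sum_{j=N}^{k-1}a^{k-1-j}V_j$ and $Z_k$ is an independent centered Gaussian. As $k\to\infty$,

$$
\mathbb EY_k\to\frac{\eta c_n\rho^{N-1}}{1-a},\qquad
\operatorname{Var}Y_k\le\frac{\eta^2}{1-a^2},\qquad
\operatorname{Var}Z_k\uparrow\frac{1-\rho^2}{1-a^2}. \tag{21}
$$

Now choose $\eta=\kappa/\sqrt{2\log(2n)}$ and let $n\to\infty$. Then $\eta c_n\to\kappa$, $\eta\to0$ and $a\to\rho$. Taking first $k$ and then $n$ large, $y_k$ converges in law to $\mathcal N(b_N,1)$. Its violation probability tends to $1-\Phi(M-b_N)$, which exceeds $p$ when $M<z_p+b_N$. No controller can change this probability, since $B=0$. $\square$

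Two vertices already suffice to defeat the Gaussian tightening.

**Corollary 9.** *Fix $N\ge1$, $p\in(0,1/2]$, $\beta\ge z_p$ and $\epsilon>0$. There is a system with $N+1$ states, a constant invertible $D$ and two vertices at distance less than $\epsilon$, for which the SMPC problem of [1] with the constraint $\Pr(y_k\le\beta)\ge1-p$ is feasible at all times, but some $N$-admissible schedule gives*

$$
\liminf_{k\to\infty}\Pr(y_k>\beta)\ge1-\epsilon .
$$

**Proof.** Use (20) with $n=1$ and $\eta^2=1-\rho^2\le1/2$. Every solution of (3a) dominates the vertex Lyapunov solution $I$, so the minimum-trace design of [1] returns $\Sigma_f=I$. The predicted means are zero and the predicted covariances are at most $I$. The problem is therefore always feasible.

By (21), $\operatorname{Var}y_k\le1$. Since $1-a\le1-a^2=2\eta^2$, the limiting mean is at least $c_1\rho^{N-1}/(2\eta)$. Let $\eta\to0$ and apply Chebyshev's inequality. $\square$

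This does not contradict the guarantee of [1] for deterministic schedules. It shows that the guarantee does not extend to schedules that react to the state.

**Remark 10.** Theorem 8 concerns the worst case over a class, and a particular system may need less tightening. The order of the shift is nevertheless attained for every even $N_p$. In (20), $\omega=\eta c_n$. If $\eta^2\le1-\rho^2$, then $1-a\le4(1-\rho)$, so the limiting mean is at least $\omega\rho^{N-1}/(4(1-\rho))$.

## 5 Numerical Example

The following values are evaluated from the formulas above, without simulation. Take (20) with $n=1$, $N=4$, $\rho^2=0.99$, $\eta=0.03$ and $p=0.025$.

For every deterministic schedule, $\Pr(y_k>1.96)\le0.025$. Under the schedule used in Theorem 8, the limiting mean is $4.31$. Moreover, $y_k$ has the law of a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration then gives a limiting violation probability of at least

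$$
1-e^{-(4.31-1.96)^2/2}>0.93 .
$$

With $\kappa=\eta\sqrt{2\log2}$, we have $b=7.05$. Bound (19) with $\epsilon=0.4$ certifies the threshold $20.8$ for every 4-admissible schedule. Corollary 4 certifies $23.1$ even for anticipative schedules. In this small rank-one example, the estimate of Remark 5 is better and gives $6.7$.

Now take 100 copies of the system, with independent noise and one common parameter $\theta_k$ that may depend on all their states. The threshold from Remark 5 rises to about $62$ and grows as the square root of the number of copies. The thresholds $20.8$ and $23.1$ do not change.

## 6 Conclusion

For polytopic systems with a common gain and a contractive common covariance bound, we have shown that noise-dependent scheduling can invalidate Gaussian constraint tightening completely, and that a dimension-free shift restores it. The worst-case shift is $\kappa\rho^{N-1}/(1-\rho)$ in the small-risk limit. The resulting SMPC problem is convex, recursively feasible, and satisfies the chance constraints in closed loop while optimizing its feedback online. At a fixed risk level, our bounds leave a factor of three in the shift. We have not analyzed the closed-loop cost.
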